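\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PT}{\mathbb{P}_T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Maximum Likelihood for Convolution-$t$ Distributions\\ with Arbitrary Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive the limit distribution of the global maximum likelihood estimator for convolution-$t$ distributions with any degrees of freedom in $(0,\infty]$. The existing limit theorem requires finite variances, no Gaussian cluster, a compact parameter space, and known cluster sizes. We remove all four requirements. The factor space of a cluster with $\nu$ degrees of freedom is estimated at rate $\sqrt{T}$ if $\nu>2$, at rate $\sqrt{T\log T}$ if $\nu=2$, and at rate $T^{1/\nu}$ if $\nu<2$. In the last case the limit maximizes a Poisson series, and its log tail probability at $r$ is of exact order $-r^{\nu}$. The theory holds along drifting parameter sequences, and yields confidence sets that are valid uniformly across the three regimes.
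\end{abstract}

\noindent{\small\textit{Keywords:} Convolution-$t$ distributions, infinite variance, non-regular estimation, independent subspaces.}

\noindent{\small\textit{JEL Classification:} C13, C15, C46, C58}

\section{Introduction}

Some economic and financial variables have tails so heavy that the existence of a variance is in doubt, and inference for such data should not presuppose the answer. The convolution-$t$ distributions of \citet{HT} are a natural model for them. A vector with this distribution is $Y=\mu+\Xi X$, where $X$ consists of $K$ independent multivariate $t$-distributed clusters, each with its own degrees of freedom, $\nu_k$.

\citet[theorem 7]{HT} show that the maximum likelihood estimator (MLE) over a compact parameter space, with known cluster sizes, is consistent, and that it is asymptotically normal if $2<\nu_k<\infty$ for all $k$. When $K\geq2$ and some $\nu_k\leq2$, the Fisher information is infinite. For that case they report simulations that suggest faster rates and Laplace-like limits. They do not address inference about the cluster sizes.

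This paper makes five contributions. First, we find the exact range of degrees of freedom for which the likelihood is bounded in $(\mu,\Xi)$. Second, we show that the maximizer over this entire range is consistent and recovers the number and sizes of the clusters. No penalty is needed unless a Gaussian cluster can be split. Third, and this is the main result (Theorem \ref{thm:main}), we obtain the joint limit distribution of this global maximizer for all $\nu_k\in(0,\infty]$, allowing the true parameter to vary with the sample size. Fourth, we prove that the non-Gaussian limits are uniquely defined and determine the order of their tails. Fifth, we construct confidence sets for the factor spaces that are valid uniformly in the degrees of freedom.

The most recent likelihood theory for this family that we know of is that of \citet{CHT}, who add skewness, which we do not consider. They obtain consistency for all positive degrees of freedom. Their asymptotic normality result is again for finite variances and known cluster sizes, and they note that regular inference can fail without second moments. With clusters of size one, the model belongs to independent component analysis, where the finite-variance theory is well developed, see e.g.\ \citet{PG} and \citet{LMS}. In that setting, \citet{SYM} found that sources with infinite variance can be separated at a rate faster than $\sqrt{T}$.

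The closest precedent for our Poisson limit is in the literature on autoregressions with infinite variance, see \citet{DKL} and \citet{ACD}. The form of the limit, its independence of the regular parameters, and the truncation argument behind it all appear there. \citet[theorem 3.2]{ACD} take a fixed tail index below two and show that \emph{some} sequence of maximizers converges. This follows from convergence of the likelihood on compact sets of a local parameter, which does not locate the global maximizer of a non-concave likelihood. We control the likelihood over the whole parameter space, with several tail indices that may drift to two or to infinity. Other borrowed techniques are credited where they are used.

Section \ref{sec:model} describes the model and its parameter space. Section \ref{sec:inference} contains the asymptotic theory and compares it with existing simulations, and Section \ref{sec:summary} concludes. The proofs are in the Appendix.

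\section{The Convolution-$t$ Likelihood}\label{sec:model}

We write $|\cdot|$ for the Euclidean or Frobenius norm, and use $\nu\in(0,\infty]$ and $\eta=1/\nu\in[0,\infty)$ interchangeably. The $d$-dimensional distribution $t_{d,\nu}(0,I)$ has density
\begin{equation}\label{eq:density}
f_{d,\eta}(z)=\exp\{c_d(\eta)-G_d(|z|^2,\eta)\},\qquad G_d(r,\eta)=\frac{1+d\eta}{2}\int_0^r\frac{\dd v}{1+\eta v}.
\end{equation}
This is the Gaussian density if $\eta=0$. Otherwise it equals
\[
\kappa_d(\nu)\nu^{-d/2}\bigl(1+|z|^2/\nu\bigr)^{-(\nu+d)/2},\qquad \kappa_d(\nu)=\frac{\Gamma(\frac{\nu+d}{2})}{\pi^{d/2}\Gamma(\frac{\nu}{2})}.
\]

A \emph{cluster structure} is a vector $\bm n=(n_1,\ldots,n_K)$ of positive integers with sum $n$. We partition $I_n=(e_1,\ldots,e_K)$ accordingly and put $\Xi_k=\Xi e_k$ and $\Xi_{kl}=e_k'\Xi e_l$. For nonsingular $\Xi$, the notation $Y\sim\mathrm{CT}_{\bm n,\bm\nu}(\mu,\Xi)$ means that $Y=\mu+\sum_k\Xi_kX_k$ with independent $X_k\sim t_{n_k,\nu_k}(0,I)$. We call $\operatorname{span}(\Xi_k)$ the $k$-th \emph{factor space}. The log-likelihood of $\theta=(\bm n,\bm\nu,\mu,\Xi)$ is
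\[
\ell_T(\theta)=-T\log|\det\Xi|+\sum_{t=1}^T\sum_{k=1}^K\log f_{n_k,\eta_k}\bigl(e_k'\Xi^{-1}(Y_t-\mu)\bigr).
\]
It is unchanged if the clusters are reordered, or if $\Xi_k$ is replaced by $\Xi_kQ_k$ with $Q_k$ orthogonal.

\subsection{The Parameter Space}

Student-$t$ likelihoods are unbounded when the degrees of freedom are too small, see \citet{KT} and \citet{FS}. For convolution-$t$ distributions the boundary is as follows.

\begin{thm}[Boundedness]\label{thm:bounded}
Let $T>n$ and suppose that no $n+1$ of the observations lie on a hyperplane. For given $\bm n$ and $\bm\nu$, we have $\sup_{\mu,\Xi}\ell_T(\theta)<\infty$ if and only if
\begin{equation}\label{eq:threshold}
\nu_k\geq\frac{n_k(n-n_k+1)}{T-(n-n_k+1)}\qquad\text{for }k=1,\ldots,K.
\end{equation}
\end{thm}

We impose no other restriction on $(\bm\nu,\mu,\Xi)$.

\begin{defn}[Estimator]
Let $\mathcal N$ be a set of cluster structures that is closed under reordering. Let $\Theta_T$ consist of all $\theta$ with $\bm n\in\mathcal N$, $\mu\in\R^n$, $\det\Xi\neq0$, and $\bm\nu\in(0,\infty]^K$ satisfying (\ref{eq:threshold}). Given $\lambda_T\geq0$, the estimator $\hat\theta$ is any measurable maximizer of $\ell_T(\theta)-\lambda_TK$ over $\Theta_T$.
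\end{defn}

The set $\mathcal N$ may contain all structures. If it contains a single structure up to order, or if $\lambda_T=0$, then $\hat\theta$ is the ordinary MLE.

\section{Likelihood Analysis and Inference}\label{sec:inference}

From here on, $\bm n$ and $K$ denote the true structure, which is fixed. The other parameters may depend on $T$.

\begin{assumption}\label{as:dgp}
$Y_1,\ldots,Y_T$ are iid $\mathrm{CT}_{\bm n,\bm\nu_T}(\mu_T,\Xi_T)$ with $\det\Xi_T\neq0$. For each $k$, $\eta_{k,T}=1/\nu_{k,T}\to\eta_k=1/\nu_k\in[0,\infty)$, and at most one $\eta_k$ is zero.
\end{assumption}

\begin{assumption}\label{as:pen}
$\bm n\in\mathcal N$ and $\lambda_T=o(T)$. If $\eta_k=0$ and $\mathcal N$ contains a structure obtained from $\bm n$ by splitting cluster $k$, then also $\lambda_T/\log T\to\infty$.
\end{assumption}

The sequences $\mu_T$ and $\Xi_T$ are arbitrary. Two Gaussian clusters are indistinguishable from a single one, so for a fixed parameter Assumption \ref{as:dgp} covers every nonsingular convolution-$t$ distribution. Assumption \ref{as:pen} allows $\lambda_T=0$ whenever there is no Gaussian cluster of dimension two or more.

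\subsection{Local Coordinates and Consistency}

The entries of $\Xi$ mix quantities that are estimated at different rates. To separate them, take a candidate parameter $(\bm n,\tilde{\bm\nu},\mu,\Xi)$ and let $B=\Xi^{-1}\Xi_T$. When the blocks $B_{kk}$ are invertible, define
\[
H_{kk}=0,\qquad H_{kl}=-B_{kk}^{-1}B_{kl}\quad(k\neq l),\qquad \Sigma_k=(B_{kk}'B_{kk})^{-1},\qquad m=(I-H)\Xi_T^{-1}(\mu-\mu_T).
\]
These quantities do not depend on the rotations $Q_k$, and up to such rotations
\begin{equation}\label{eq:back}
\Xi=\Xi_T(I-H)^{-1}\operatorname{diag}(\Sigma_1^{1/2},\ldots,\Sigma_K^{1/2}),\qquad \mu=\mu_T+\Xi_T(I-H)^{-1}m.
\end{equation}
Thus the blocks $H_{kl}$, $k\neq l$, measure the error in the $l$-th factor space.

Let $\beta_k=(m_k',\operatorname{vech}(\Sigma_k)',\tilde\eta_k)'$, and let $g_k(\cdot;\beta_k)$ be the log-density of the $t$-distribution with location $m_k$, scale matrix $\Sigma_k$, and $\tilde\nu_k$ degrees of freedom. With $X_t=\Xi_T^{-1}(Y_t-\mu_T)$, the log-likelihood is, up to a constant,
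\begin{equation}\label{eq:regression}
T\log|\det(I-H)|+\sum_{k=1}^K\sum_{t=1}^Tg_k\Bigl(X_{kt}-\sum_{l\neq k}H_{kl}X_{lt};\beta_k\Bigr).
\end{equation}
This is a system of $K$ regressions with $t$-distributed errors, linked only by the determinant. The true values are $H=0$ and $\beta_{k,T}=(0',\operatorname{vech}(I)',\eta_{k,T})'$.

When $\hat{\bm n}$ equals $\bm n$ up to order, we label the estimated clusters so that their sizes match and $\sum_{k\neq l}|\hat B_{kl}|^2$ is minimal. The estimates may be defined arbitrarily on events whose probability tends to zero.

\begin{thm}[Consistency]\label{thm:consistent}
Suppose that Assumptions \ref{as:dgp} and \ref{as:pen} hold. With probability tending to one, a maximizer $\hat\theta$ exists and $\hat{\bm n}=\bm n$ up to order. Moreover, $\hat H\overset{p}{\to}0$ and $\hat\beta_k-\beta_{k,T}\overset{p}{\to}0$ for all $k$.
\end{thm}

\subsection{Rates and the Non-Gaussian Limit}

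A single normalization covers all degrees of freedom. For $T>1$, define $a_T(\eta)>0$ by
\begin{equation}\label{eq:rate}
a_T(\eta)^2=T\int_1^Ts^{2\eta-2}\,\dd s=
\begin{cases}(T^{2\eta}-T)/(2\eta-1),&\eta\neq\frac12,\\ T\log T,&\eta=\frac12,\end{cases}
\end{equation}
and put $a_{l,T}=a_T(\eta_{l,T})$. For fixed $\nu$, the order of $a_T$ is $\sqrt T$ if $\nu>2$, $\sqrt{T\log T}$ if $\nu=2$, and $T^{1/\nu}$ if $\nu<2$.

In the last case, the largest regressors dominate (\ref{eq:regression}), and they give rise to the following random function.

\begin{defn}[Poisson series]\label{def:W}
Let $d,q\geq1$, $\nu\in(0,\infty]$, and $\alpha\in(0,2)$. Let $x_1,x_2,\ldots$ be the points, in order of decreasing norm, of a Poisson process on $\R^q\setminus\{0\}$ with intensity
\[
\Pi_{q,\alpha}(\dd x)=\kappa_q(\alpha)(2-\alpha)^{\alpha/2}|x|^{-\alpha-q}\,\dd x.
\]
Let $Z_1,Z_2,\ldots$ be iid with density $f=f_{d,1/\nu}$ and independent of the points. The Poisson series of type $(d,\nu;q,\alpha)$ is
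\[
W(U)=\sum_{i=1}^\infty\bigl[\log f(Z_i-Ux_i)-\log f(Z_i)\bigr],\qquad U\in\R^{d\times q}.
\]
\end{defn}

\begin{thm}\label{thm:W}
Almost surely, the series $W$ converges uniformly on compact sets and has a unique global maximizer, $\xi$. Conditionally on the points, $\xi$ has a Lebesgue density. There are constants $0<c<C<\infty$ such that
\[
\exp(-Cr^\alpha)\leq\Pr(|\xi|>r)\leq\exp(-cr^\alpha)\qquad\text{for all large }r.
\]
If $\nu=\infty$, then $\xi$ is distributed as $N(\sum_ix_ix_i')^{-1/2}$, where $N$ is a $d\times q$ matrix of iid $N(0,1)$ variables that is independent of the points.
\end{thm}

In particular, $\xi$ has moments of all orders and is never Gaussian. For $\alpha=1$ its tails are of exponential order, as are those of a Laplace distribution.

\subsection{Asymptotic Distribution of the Maximum Likelihood Estimator}

Let $\mathcal I_k$ be the Fisher information of the family $g_k(\cdot;\beta_k)$ at $(0',\operatorname{vech}(I)',\eta_k)'$, with a one-sided derivative if $\eta_k=0$. It is finite and positive definite by Lemma \ref{lem:smooth}. Define
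\[
\phi_k=\frac{1+n_k\eta_k}{1+(n_k+2)\eta_k},\qquad \rho_{kl}=\sqrt{(1-2\eta_k)_+(1-2\eta_l)_+}.
\]
We have $\phi_k\geq(1-2\eta_k)_+$, with equality only if $\eta_k=0$. Hence $\phi_k\phi_l>\rho_{kl}^2$ for $k\neq l$.

\begin{thm}[Limit distribution]\label{thm:main}
Suppose that Assumptions \ref{as:dgp} and \ref{as:pen} hold and that $-\sqrt T\eta_{k,T}\to\underline\tau_k\in[-\infty,0]$ for each $k$. Then, jointly over all $k$ and $l\neq k$,
\[
\sqrt T(\hat\beta_k-\beta_{k,T})\overset{d}{\to}\zeta_k,\qquad a_{l,T}\hat H_{kl}\overset{d}{\to}\xi_{kl},
\]
where the limits are as follows.

(i) $\zeta_k$ maximizes $\tau'\Delta_k-\frac12\tau'\mathcal I_k\tau$ over the vectors $\tau$ whose last element is at least $\underline\tau_k$, where $\Delta_k\sim N(0,\mathcal I_k)$. In particular, $\zeta_k\sim N(0,\mathcal I_k^{-1})$ if $\nu_k<\infty$.

(ii) The matrices $\xi_{kl}$ with $\nu_l\geq2$ are jointly Gaussian with mean zero and
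\[
\operatorname{var}([\xi_{kl}]_{ij})=\frac{\phi_l}{\phi_k\phi_l-\rho_{kl}^2},\qquad
\operatorname{cov}([\xi_{kl}]_{ij},[\xi_{lk}]_{ji})=\frac{-\rho_{kl}}{\phi_k\phi_l-\rho_{kl}^2}\quad\text{if also }\nu_k\geq2.
\]
All other covariances between their entries are zero.

(iii) If $\nu_l<2$, then $\xi_{kl}$ maximizes a Poisson series $W_{kl}$ of type $(n_k,\nu_k;n_l,\nu_l)$. For a given $l$, the series $W_{kl}$, $k\neq l$, have the same points $(x_i)$ and independent sequences $(Z_i)$.

The vectors $\zeta_1,\ldots,\zeta_K$, the Gaussian family in (ii), and the families $(\xi_{kl})_{k\neq l}$ in (iii), one for each $l$ with $\nu_l<2$, are mutually independent.
\end{thm}

The condition on $\sqrt T\eta_{k,T}$ holds automatically if $\eta_k>0$ or if the parameter is fixed. For a Gaussian cluster, (i) is a boundary limit of the kind in \citet{Chernoff}, studied for the univariate $t$-distribution by \citet{Hjort}. When $\nu_l=2$ is fixed, (ii) says that the entries of $\sqrt{T\log T}\,\hat H_{kl}$ are asymptotically iid $N(0,1/\phi_k)$.

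The next result restates the theorem in the parametrization of \citet{HT}. It extends their asymptotic normality from $\min_k\nu_k>2$ to all finite degrees of freedom.

\begin{cor}\label{cor:HT}
Let the true parameter $(\mu,\Xi,\bm\nu)$ be fixed, with $\det\Xi\neq0$, all $\nu_k\in(0,\infty)$, and all $\Xi_{kk}$ symmetric and positive definite. Let Assumption \ref{as:pen} hold, and normalize $\hat\Xi$ in the same way.

(i) $\sqrt T(\hat\mu-\mu,\hat\Xi-\Xi,\hat{\bm\nu}-\bm\nu)$ has a centered, possibly singular, Gaussian limit, and $\sqrt T(\hat\mu-\mu)\overset{d}{\to}N(0,\sum_k\phi_k^{-1}\Xi_k\Xi_k')$.

(ii) If $\nu_l\leq2$, then the limit of $\sqrt T\operatorname{vech}(\hat\Xi_{ll}-\Xi_{ll})$ is nonsingular, and for $k\neq l$,
\[
\hat\Xi_{kl}-\Xi_{kl}=\Xi_{kl}\Xi_{ll}^{-1}(\hat\Xi_{ll}-\Xi_{ll})+O_p(1/a_{l,T}).
\]
Hence $\hat\Xi_{kl}$ converges faster than $\sqrt T$ if and only if $\Xi_{kl}=0$.

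(iii) If $\Xi=I_n$, then $a_{l,T}\hat\Xi_{kl}\overset{d}{\to}\xi_{kl}$ for $k\neq l$.
\end{cor}

The fast rates are therefore a property of the factor spaces. For a generic $\Xi$ they are not visible in the individual blocks of $\hat\Xi$.

\subsection{Confidence Sets for the Factor Spaces}

Let $K\geq2$. For $V\in\R^{n\times n_l}$ of full column rank, define
\[
R_l(V)^2=\sum_{k\neq l}\bigl|(e_k'\hat\Xi^{-1}V)(e_l'\hat\Xi^{-1}V)^{-1}\bigr|^2,
\]
with $R_l(V)=\infty$ if the inverse does not exist. This depends on $V$ only through its span, and it is unaffected by rotations within the estimated clusters.

Fix $p\in(0,1)$. Let $q_{l,T}(\bm n,\bm\nu)$ be the $p$-quantile of $R_l(e_l)$ when the MLE with known structure is computed from $T$ draws from $\mathrm{CT}_{\bm n,\bm\nu}(0,I_n)$. This quantile can be simulated. The parametric bootstrap confidence set is
\[
\mathcal C_l=\{\operatorname{span}(V):R_l(V)\leq q_{l,T}(\hat{\bm n},\hat{\bm\nu})\}.
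\]

\begin{thm}[Uniform coverage]\label{thm:cover}
Under Assumptions \ref{as:dgp} and \ref{as:pen}, $\Pr(\operatorname{span}(\Xi_Te_l)\in\mathcal C_l)\to p$. Consequently, the coverage converges uniformly over all $\mu$, all nonsingular $\Xi$, and all $\bm\eta$ in any compact set whose points satisfy the two assumptions.
\end{thm}

The procedure does not require deciding whether a variance exists, and it has no subsample size to choose.

\subsection{Comparison with Simulation Evidence}

The Supplemental Material of \citet{HT} simulates the design $\bm n=(1,2)$, $\Xi=I_3$, and $\nu_1=\nu_2=\nu$. Table \ref{tab:sim} shows that the rates they observe for the off-diagonal blocks are close to (\ref{eq:rate}). For $\nu=2$ and $T=4000$, Theorem \ref{thm:main} also gives the standard deviations $0.0067$ for the entries of $\hat\Xi_{21}$ and $0.0071$ for those of $\hat\Xi_{12}$. The reported values are $0.0068$ and $0.0073$--$0.0074$.

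\begin{table}[ht]
\centering
\caption{Theoretical and Simulated Rates}\label{tab:sim}
\medskip
\begin{tabular}{lcccc}
\toprule
 & $\nu=2$ & $\nu=3/2$ & $\nu=1$ & $\nu=1/2$\\
\midrule
$a_{4000}/a_{2000}$ & 1.48 & 1.60 & 2.00 & 4.00\\
Simulated & 1.48--1.50 & 1.61--1.63 & 1.99--2.04 & 4.09--4.42\\
\bottomrule
\end{tabular}

\medskip
\parbox{0.85\textwidth}{\small Note: The second row is the ratio of the standard deviations at $T=2000$ and $T=4000$ reported by \citet{HT}, over the four entries of the off-diagonal blocks.}
\end{table}

The theory departs from their reading of the simulations in one respect. They suggest that $\hat\mu$ and the diagonal blocks also have non-Gaussian limits, which Corollary \ref{cor:HT} rules out for the global maximizer. For $\nu=1$ and $T=4000$, their standard deviation of $\hat\mu_1$ is $0.0204$, below the asymptotic value $0.0224$. Incomplete numerical maximization could explain both observations, but we have not rerun the simulations.

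\section{Summary}\label{sec:summary}

We have obtained the limit distribution of the global MLE for every nonsingular convolution-$t$ distribution, with unrestricted location and loadings and an estimated cluster structure. The location, scale, and tail parameters within each cluster converge at rate $\sqrt T$. Each factor space converges at a rate set by its own degrees of freedom, and its limit is Gaussian exactly when these are at least two. One bootstrap procedure is valid throughout.

We have not addressed how to compute the global maximizer, or whether the MLE minimizes asymptotic risk when some $\nu_k<2$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelem}{A.\arabic{lem}}

\section{Appendix of Proofs}

The positive constants $c$ and $C$ may change from line to line, and ``whp'' means with probability tending to one. We put $\log_+x=\max(\log x,0)$ and $\log_-x=\max(-\log x,0)$.

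We work with the data $X_t=\Xi_T^{-1}(Y_t-\mu_T)$, which changes $\ell_T$ by a constant. A candidate parameter is then $\theta=(\tilde{\bm n},\tilde{\bm\eta},B,b)$, with $B=\Xi^{-1}\Xi_T$, $b=\Xi^{-1}(\mu_T-\mu)$, and density
\[
p_\theta(x)=|\det B|\prod_kf_{\tilde n_k,\tilde\eta_k}(B_kx+b_k),
\]
where $B_k$ is the $k$-th block of rows. The true parameter is $\theta_T=(\bm n,\bm\eta_T,I,0)$, with density $p_T$ and law $P$. The empirical measure is $\PT$, and $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

We use two results on Vapnik--Chervonenkis (VC) classes. First, if $A\subset\R^i\times\R^j$ is first-order definable from real constants, $+$, $\times$, $<$, and $\exp$, then the sets $\{x:(x,y)\in A\}$, $y\in\R^j$, form a VC class \citep{Wilkie,Lask}. Second, a pointwise measurable VC-subgraph class $\mathcal F$ with envelope $F$ satisfies
\begin{equation}\label{eq:maximal}
\E\sup_{f\in\mathcal F}|(\PT-P)f|\leq C(PF^2/T)^{1/2},
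\end{equation}
where $C$ depends only on the VC index \citep[theorems 2.6.7 and 2.14.1]{VW}.

As in \citet{BM}, we replace the log-likelihood ratio by
\[
\chi_\theta=\log\frac{p_\theta+p_T}{2p_T}\geq-\log2.
\]
Treating $\bm\eta_T$ and the normalizing constants as free parameters, we see that the functions $\chi_\theta$ form a VC-subgraph class whose index is bounded in $T$. They satisfy
\begin{equation}\label{eq:chi}
\PT\chi_\theta\geq\frac{\ell_T(\theta)-\ell_T(\theta_T)}{2T},\qquad P\chi_\theta\leq-\tfrac1{16}h^2(p_\theta,p_T).
\end{equation}
The first inequality is concavity of the logarithm. For the second, put $\bar p=(p_\theta+p_T)/2$. Then $\log y\leq2(\sqrt y-1)$ gives $P\chi_\theta\leq-h^2(\bar p,p_T)$, and $|\sqrt{\bar p}-\sqrt{p_T}|\geq\frac14|\sqrt{p_\theta}-\sqrt{p_T}|$.

\begin{lem}\label{lem:smooth}
(i) For each $\bar\eta>0$ there is a $C$ such that $f_{d,\eta}\leq Cf_{d,\bar\eta}$ for all $\eta\in[0,\bar\eta]$.

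(ii) There are a compact convex neighborhood $\mathcal B_k$ of $\lim_T\beta_{k,T}$, relative to $\{\tilde\eta_k\geq0\}$, and a function $M_k\geq1$ with the following properties. For $|w|\leq1$ and $\beta\in\mathcal B_k$, the function $g_k$ and its partial derivatives of order at most three, evaluated at $(z-w;\beta)$, are bounded in absolute value by $M_k(z)$. The function $g_k$ is bounded above on $\R^{n_k}\times\mathcal B_k$, and $\E M_k(X_{kt})^4\leq C$ for large $T$.

(iii) For large $T$, the score $\partial_\beta g_k(X_{kt};\beta_{k,T})$ has mean zero and variance $-\E\partial^2_\beta g_k(X_{kt};\beta_{k,T})$. This variance tends to $\mathcal I_k$, which is positive definite.

(iv) If $X$ has density $f_{d,\eta}$ and $\psi(z)=-\nabla\log f_{d,\eta}(z)=(1+d\eta)z/(1+\eta|z|^2)$, then
\[
\E[\psi(X)X']=I,\qquad \E[\psi(X)\psi(X)']=\E\nabla\psi(X)=\frac{1+d\eta}{1+(d+2)\eta}I.
\]
\end{lem}

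\pf{Lemma \ref{lem:smooth}}
(i) For $r\geq d$, the derivative $\partial_rG_d=(1+d\eta)/(2+2\eta r)$ is nonincreasing in $\eta$. Hence $G_d(r,\eta)\geq G_d(r,\bar\eta)-G_d(d,\bar\eta)$ for all $r\geq0$. The constant $c_d(\eta)$ is bounded above because $G_d(r,\eta)\leq(1+d\bar\eta)r/2$.

(ii) Put $d=n_k$, and let $\bar\eta$ be the largest value of $\tilde\eta_k$ in $\mathcal B_k$. Suppose first that $\eta_k>0$. For $\beta$ in a small neighborhood, $1+\tilde\eta_k(z-m)'\Sigma^{-1}(z-m)$ is of exact order $1+|z|^2$, and its derivatives in $(z,\beta)$ are $O(1+|z|^2)$. The derivatives of its logarithm are therefore bounded, and we can take $M_k(z)=C+C\log(1+|z|^2)$.

If $\eta_k=0$, take $\bar\eta=1/33$. By (\ref{eq:density}), the derivatives of $G_d((z-m)'\Sigma^{-1}(z-m),\tilde\eta_k)$ of order at most three are $O(1+|z|^8)$. By (i) and dominated convergence, $e^{-c_d(\eta)}=\int e^{-G_d(|z|^2,\eta)}\dd z$ is three times continuously differentiable on $[0,\bar\eta]$. So we can take $M_k(z)=C(1+|z|^8)$.

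In both cases $\int M_k^4f_{d,\bar\eta}<\infty$, and (i) gives $e^{g_k(\cdot;\beta)}\leq Cf_{d,\bar\eta}$ on $\mathcal B_k$.

(iii) The last bounds allow us to differentiate $\int e^{g_k}=1$ twice under the integral, and they give continuity of the information. It remains to show that the scores are linearly independent. The score for $m$ is $\psi(z)$, which is odd, whereas the other scores are even. The score for $\Sigma$ in a symmetric direction $S$ is $\frac12(z'S\psi(z)-\tr S)$, which vanishes identically only if $S=0$. If $\eta_k>0$, these scores are bounded, whereas the score for $\tilde\eta_k$ grows like $\log|z|$. If $\eta_k=0$, they are quadratic, whereas the score for $\tilde\eta_k$ is quartic.

(iv) Integration by parts gives $\E\psi X'=I$ and $\E\psi\psi'=\E\nabla\psi$. The case $\eta=0$ is then immediate. For $\eta>0$, we have $|\psi(X)|^2=(\nu+d)^2J(1-J)/\nu$ with $J=\nu/(\nu+|X|^2)\sim\mathrm{Beta}(\frac\nu2,\frac d2)$. Hence $\E|\psi|^2=d(\nu+d)/(\nu+d+2)$, and spherical symmetry gives the matrix.
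\done

\subsection*{Boundedness and consistency}

Given points $x_1,\ldots,x_T\in\R^n$ with $T>n$, let $\gamma$ be the largest $r\in[0,1]$ such that no hyperplane has $n+1$ of the points at distance less than $r$.

Suppose that $n+1$ points are within $r$ of a hyperplane. Their projections onto it are affinely dependent. Scaling the dependence so that its largest coefficient in absolute value is one, we see that
\begin{equation}\label{eq:hull}
\text{one of these points is within $(n+1)r$ of the affine hull of the other $n$.}
\end{equation}
Thus $\gamma>0$ if no $n+1$ points lie on a hyperplane. In that case define
\[
D_T=\frac nT\log\frac1\gamma+\sup_L\frac1T\sum_{t=1}^T\log_-\max\{\dist(x_t,L),\gamma\},
\]
where $L$ ranges over all hyperplanes.

\begin{lem}\label{lem:geometry}
Let $S\in\R^{d\times n}$ have singular values $s_1\geq\cdots\geq s_d>0$, and let $y\in\R^d$. Then
\[
\frac1{2T}\sum_{t=1}^T\log(1+|Sx_t+y|^2)\geq\frac{T-n+d-1}{dT}\sum_{j=1}^d\log_+s_j-D_T.
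\]
For the points $X_1,\ldots,X_T$ under Assumption \ref{as:dgp}, there is a $C$ such that $D_T\leq C$ whp.
\end{lem}

\pf{Lemma \ref{lem:geometry}}
Write $|Sx+y|^2=\sum_js_j^2(v_j'x+y_j^*)^2$ with orthonormal $v_j$. The flat $L_j=\{x:v_i'x+y_i^*=0\text{ for }i\leq j\}$ has dimension $n-j$, and $|Sx+y|\geq s_j\dist(x,L_j)$.

At most $n-j+1$ points are at distance less than $\gamma$ from $L_j$. Indeed, if there were $n-j+2$, then a hyperplane containing $L_j$ and $j-1$ other points would contradict the definition of $\gamma$. We can therefore choose $T-n$ points at distance at least $\gamma$ from $L_1$, and then, for $j=2,\ldots,d$ in turn, one new point at distance at least $\gamma$ from $L_j$.

Apply $\frac12\log(1+s^2r^2)\geq\log_+s-\log_-r$ to the chosen points and drop the others. This gives
\[
\frac12\sum_t\log(1+|Sx_t+y|^2)\geq(T-n-1)\log_+s_1+\sum_{j=1}^d\log_+s_j-TD_T.
\]
The first claim follows because $\log_+s_1\geq d^{-1}\sum_j\log_+s_j$.

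For the second claim, note that a unit vector $v$ has a block with $|v_k|\geq K^{-1/2}$, and that $v_k'X_{kt}/|v_k|$ has a univariate $t$-density, which is at most $(2\pi)^{-1/2}$. So $P(\dist(x,L)<r)\leq Cr$ for all hyperplanes $L$. By (\ref{eq:hull}) and a union bound, $\Pr(\gamma<r)\leq CT^{n+1}r$ for $r\leq1$. Hence $\gamma\geq T^{-n-2}$ whp. Slabs form a VC class, so (\ref{eq:maximal}) gives, uniformly in $L$,
\[
\PT\log_-\max\{\dist(x,L),\gamma\}=\int_0^{\log(1/\gamma)}\PT(\dist(x,L)<e^{-v})\,\dd v\leq C+O_p(T^{-1/2}\log T).
\]
\done

\pf{Theorem \ref{thm:bounded}}
In this proof the points are the given observations, and $(B,b)=(\Xi^{-1},-\Xi^{-1}\mu)$. Fischer's inequality gives $|\det B|^2\leq\prod_k\det(B_kB_k')$. Hence $\ell_T(\theta)/T\leq\sum_kA_k$, where
\[
A_k=\tfrac12\log\det(B_kB_k')+\PT\log f_{d,1/\nu}(B_kx+b_k),
\]
and $d$ and $\nu$ are the size and degrees of freedom of cluster $k$ of $\theta$. Let $\nu<\infty$, and let $s_j$ be the singular values of $B_k/\sqrt\nu$. By Lemma \ref{lem:geometry},
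\begin{equation}\label{eq:block}
A_k\leq\log\kappa_d(\nu)-\omega\sum_{j=1}^d\log_+s_j+(\nu+d)D_T,\qquad \omega=\frac{(\nu+d)(T-n+d-1)}{dT}-1.
\end{equation}
Condition (\ref{eq:threshold}) is equivalent to $\omega\geq0$, so it is sufficient. The case $\nu=\infty$ reduces to a large finite $\nu$ by Lemma \ref{lem:smooth}(i).

Conversely, suppose that $\omega<0$ for cluster $k$. Choose an orthogonal $B$ and a vector $b$ such that $B_kx+b_k$ vanishes at $n-d+1$ of the observations. Multiply $(B_k,b_k)$ by $s$ and let $s\to\infty$. Then
\[
\ell_T\geq[dT-(\nu+d)(T-n+d-1)]\log s-O(1)=-\omega dT\log s-O(1)\to\infty.
\]
\done

The next lemma is a version of \citet[theorem 3]{HT} in which the cluster structures may differ.

\begin{lem}\label{lem:ident}
Let $p_\infty$ be the density of $\mathrm{CT}_{\bm n,\bm\nu}(0,I)$, with at most one Gaussian cluster. If $p_\theta=p_\infty$, then $b=0$ and one of the following holds. Either $\tilde{\bm n}$ is obtained from $\bm n$ by splitting the Gaussian cluster, or, after reordering, $\tilde{\bm n}=\bm n$, $\tilde{\bm\nu}=\bm\nu$, and $B$ is block diagonal and orthogonal.
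\end{lem}

\pf{Lemma \ref{lem:ident}}
Both densities are continuous and have a unique mode, so $b=0$. For the clusters with finite degrees of freedom, define the quadratic forms $\tilde Q_j(x)=|B_jx|^2/\tilde\nu_j$ and $Q_k(x)=|e_k'x|^2/\nu_k$. The $\tilde Q_j$ are distinct because $B$ is nonsingular, and so are the $Q_k$.

Take an $x$ at which none of these forms vanishes and no two different forms agree. Almost every $x$ has this property. Differentiating $\log p_\theta(\sqrt rx)=\log p_\infty(\sqrt rx)$ in $r>0$ gives
\[
\sum_{\tilde\nu_j<\infty}\frac{\tilde\nu_j+\tilde n_j}{r+1/\tilde Q_j(x)}+\sum_{\tilde\nu_j=\infty}|B_jx|^2=\sum_{\nu_k<\infty}\frac{\nu_k+n_k}{r+1/Q_k(x)}+\sum_{\nu_k=\infty}|e_k'x|^2.
\]
These rational functions of $r$ have the same poles and residues. So the non-Gaussian clusters can be paired with $\tilde Q_j=Q_k$ and $\tilde\nu_j+\tilde n_j=\nu_k+n_k$. Comparing the ranks of the forms gives $\tilde n_j=n_k$. Hence $\tilde\nu_j=\nu_k$ and $B_j'B_j=e_ke_k'$. The constant terms give $\sum_{\tilde\nu_j=\infty}B_j'B_j=\sum_{\nu_k=\infty}e_ke_k'$. The first alternative holds if the left side has two or more terms, and the second holds otherwise.
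\done

\pf{Theorem \ref{thm:consistent}}
\emph{Step 1: Reduction to a compact set.} Whp we have $D_T\leq C$ and $\ell_T(\theta_T)\geq-CT$, and at least half of the $X_t$ lie in a fixed ball. We argue on this event, for large $T$. Let $\theta\in\Theta_T$ have a penalized likelihood at least as large as that of $\theta_T$. Since $\lambda_T=o(T)$, we have $\sum_kA_k\geq\ell_T(\theta)/T\geq-C$.

Put $\nu_k^\circ=\min(\tilde\nu_k,1)$. By Lemma \ref{lem:smooth}(i), replacing $\tilde\nu_k$ by $\nu_k^\circ$ lowers $A_k$ by at most a constant. Since $\kappa_d(\nu)\leq C\nu$ for $\nu\leq1$, (\ref{eq:block}) gives
\[
A_k\leq C+\log\nu_k^\circ-\omega_k\sum_j\log_+s_{kj},
\]
where $\omega_k\geq0$ and $s_{kj}$ are computed with $\nu_k^\circ$. Each $A_k$ is thus bounded above, and hence each is bounded below. It follows first that $\nu_k^\circ\geq c$. Then $\omega_k\geq c$ for large $T$, so the $s_{kj}$ are bounded and $|B|\leq C$.

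By Lemma \ref{lem:smooth}(i), the cluster densities of $\theta$ are now dominated by fixed bounded functions that vanish at infinity. So $\ell_T(\theta)\geq-CT$ implies $|\det B|\geq c$. It also implies $|b|\leq C$, because half of the sample lies in a fixed ball. Thus $\theta$ belongs to a nonrandom set $\mathcal K$ that is compact for each structure in $\mathcal N$. Since $\mathcal K\subset\Theta_T$ for large $T$, a maximizer exists, and all maximizers lie in $\mathcal K$.

\emph{Step 2: Convergence of the density.} On $\mathcal K$ we have $|\chi_\theta|\leq C+|\log p_T|$, which has a bounded second moment. By (\ref{eq:maximal}) and (\ref{eq:chi}), whp
\[
\tfrac1{16}h^2(p_{\hat\theta},p_T)\leq\sup_{\mathcal K}|(\PT-P)\chi_\theta|+n\lambda_T/T=o_p(1).
\]
By Scheff\'e's lemma, $h(p_T,p_\infty)\to0$ and $\theta\mapsto h(p_\theta,p_\infty)$ is continuous. Hence $\hat\theta$ lies whp in any given neighborhood of the set $\{\theta\in\mathcal K:p_\theta=p_\infty\}$. By Lemma \ref{lem:ident}, it remains only to exclude the structures that split the Gaussian cluster.

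\emph{Step 3: Split structures.} If $\mathcal N$ contains such a structure, then $\lambda_T/\log T\to\infty$, and selecting it requires $\ell_T(\hat\theta)-\ell_T(\theta_T)\geq\lambda_T$.

Some positive moment of $|X_t|$ is bounded in $T$, so $\max_t|X_t|\leq T^C$ whp. For each structure, (\ref{eq:density}) shows that $\log p_\theta(x)$ is Lipschitz on $\mathcal K$ with constant $C(1+|x|^4)$. Hence there is a nonrandom grid of at most $T^C$ points over which the maximum of $\ell_T$ is whp within one of its maximum over $\mathcal K$. At each grid point, Markov's inequality gives $\Pr(\ell_T(\theta)-\ell_T(\theta_T)>v)\leq e^{-v}$. Therefore $\sup_{\mathcal K}\ell_T-\ell_T(\theta_T)\leq C\log T<\lambda_T$ whp.
\done

\subsection*{The Poisson series}

\pf{Theorem \ref{thm:W}}
Write $\Pi=\Pi_{q,\alpha}$ and $\psi=-\nabla\log f$. We repeatedly use the Poisson formula
\[
\E\exp\Bigl\{\sum_iy(x_i,Z_i)\Bigr\}=\exp\int\E[e^{y(x,Z)}-1]\,\Pi(\dd x).
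\]

Since $\nabla\psi$ is bounded, the $i$-th term of $W$ is $\psi(Z_i)'Ux_i+O(|U|^2|x_i|^2)$. We have $\sum_i|x_i|^2<\infty$ a.s.\ because $\alpha<2$. Given the points, $\sum_i\psi(Z_i)x_i'$ has independent centered terms with summable variances, so it converges a.s. This proves uniform convergence on compact sets. Note also that any $q$ of the points are a.s.\ linearly independent.

\emph{The case $\nu=\infty$.} Let $V=\sum_ix_ix_i'$. Then $W$ is a strictly concave quadratic with maximizer $(\sum_iZ_ix_i')V^{-1}$, which given the points is distributed as $NV^{-1/2}$.

For a cone $A$ with nonempty interior, the sum $V_A=\sum_{x_i\in A}|x_i|^2$ satisfies $\E e^{-sV_A}=\exp(-c_As^{\alpha/2})$ with $0<c_A<\infty$. Also $ce^{-y}\leq\Pr(|N|^2>y)\leq Ce^{-y/4}$ for $y\geq0$. Therefore
\[
c\,\E e^{-r^2\tr V}\leq\Pr(|\xi|>r)\leq C\,\E e^{-r^2\lambda_{\min}(V)/4}.
\]
The left side equals $c\exp(-Cr^\alpha)$. For the right side, let $A_j$ be the cone of all $x$ for which $x/|x|$ is within $1/(2\sqrt q)$ of the $j$-th coordinate vector. Each unit vector $v$ has a coordinate with $|v_j|\geq1/\sqrt q$, and then $|v'x|\geq|x|/(2\sqrt q)$ on $A_j$. So $\lambda_{\min}(V)\geq\min_jV_{A_j}/(4q)$, and the right side is at most $Cq\exp(-cr^\alpha)$.

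In the rest of the proof, $\nu<\infty$. Then $\psi$ is bounded, and the inequality $(\nu+|z+v|^2)^{1/2}\leq(\nu+|z|^2)^{1/2}(1+|v|/\sqrt\nu)$ gives
\begin{equation}\label{eq:loglip}
|\log f(z+v)-\log f(z)|\leq C\log(1+|v|).
\end{equation}

\emph{Existence and the upper tail bound.} We use a Hellinger bound in the manner of \citet{IH}. By the Poisson formula on $\{|x|>\varepsilon\}$ and Fatou's lemma,
\[
\E e^{W(U)/2}\leq\exp\Bigl\{-\tfrac12\int h^2\bigl(f(\cdot-Ux),f\bigr)\,\Pi(\dd x)\Bigr\}\leq\exp(-c_0|U|^\alpha)
\]
for some $c_0>0$. The last step holds because the integral is homogeneous of degree $\alpha$ in $U$, lower semicontinuous, and positive for $U\neq0$. By Markov's inequality,
\begin{equation}\label{eq:point}
\Pr(W(U)\geq-c_0|U|^\alpha)\leq\exp(-c_0|U|^\alpha/2).
\end{equation}

For $|V-U|\leq1$, (\ref{eq:loglip}) and Taylor's theorem give
\[
W(V)-W(U)\leq C\sum_{|x_i|>1}\log(1+|x_i|)+C\sum_{|x_i|\leq1}|x_i|^2+\Bigl|\sum_{|x_i|\leq1}\psi(Z_i-Ux_i)x_i'\Bigr|.
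\]
The first two sums do not depend on $U$, and they have finite exponential moments of small order. Let $y(x,Z)$ be an entry of $\pm\psi(Z-Ux)x'$. Then $|y|\leq C|x|$. Since $\psi$ is bounded and Lipschitz with $\E\psi(Z)=0$,
\[
|\E y(x,Z)|\leq C|x|\min(1,|U||x|)\leq C|U|^{\alpha/2}|x|^{1+\alpha/2}.
\]
For $|x|\leq1$ we have $\E[e^y-1]\leq\E y+C|x|^2$. Because $1+\alpha/2>\alpha$, the Poisson formula and Fatou's lemma give $\E\exp\sum_{|x_i|\leq1}y(x_i,Z_i)\leq\exp(C+C|U|^{\alpha/2})$. Applying Markov's inequality to each of the finitely many sums, we obtain
\[
\Pr\Bigl(\sup_{|V-U|\leq1}W(V)-W(U)\geq c_0|U|^\alpha\Bigr)\leq C\exp(-c|U|^\alpha).
\]

Combine this with (\ref{eq:point}), and sum over the points $U$ with $|U|\geq r-1$ of a lattice whose unit balls cover $\R^{d\times q}$. For large $r$ this gives $\Pr(\sup_{|V|\geq r}W(V)\geq0)\leq\exp(-cr^\alpha)$. Since $W$ is continuous and $W(0)=0$, a maximizer exists a.s., and the upper bound follows.

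\emph{Uniqueness.} We differentiate the maximal value with respect to the data; see \citet{Pim} and \citet{Cox} for related arguments. Let $W^{(i)}$ be $W$ without its $i$-th term, and put
\[
\Gamma_i(z)=\sup_U\{\log f(z-Ux_i)+W^{(i)}(U)\}.
\]
This function is independent of $Z_i$, and it is a.s.\ finite at $Z_i$. Because $\log f$ is Lipschitz, $\Gamma_i$ is then finite and Lipschitz everywhere. By Rademacher's theorem it is a.s.\ differentiable at $Z_i$.

If $U$ maximizes $W$, then $\Gamma_i(z)-\log f(z-Ux_i)$ is minimal at $z=Z_i$, so $\nabla\Gamma_i(Z_i)=-\psi(Z_i-Ux_i)$. Almost surely, any two maximizers $U$ and $V$ therefore satisfy
\[
\psi(Z_i-Ux_i)=\psi(Z_i-Vx_i)\qquad\text{for all }i.
\]
The map $\psi$ is injective on $\{|z|<\sqrt\nu\}$. Moreover, $x_i\to0$, and $|Z_i|<\sqrt\nu/2$ infinitely often. Hence $(U-V)x_i=0$ for infinitely many $i$, and $U=V$.

\emph{Density and the lower tail bound.} Regard $\xi$ as a function of the sequence $(x_i,Z_i)$, and let $P_U$ be the law of $(x_i,Z_i+Ux_i)$. This shift turns $W(V)$ into $W(V-U)-W(-U)$, so it turns $\xi$ into $\xi+U$.

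By Taylor's theorem and (\ref{eq:loglip}), the Kullback--Leibler divergence between $f$ and $f(\cdot-v)$, in either direction, is at most $C\min\{|v|^2,\log(1+|v|)\}$. Given the points, the divergences between $P_U$ and $P_0$ are thus finite, and the two conditional laws are equivalent. If $A$ is a Lebesgue null set, Fubini's theorem gives
\[
\int P_U(\xi\in A\mid(x_i))\,\dd U=\int P_0(\xi+U\in A\mid(x_i))\,\dd U=0.
\]
So the conditional probability of $\{\xi\in A\}$ vanishes for some $U$, and hence for $U=0$. This proves that a conditional density exists.

Unconditionally, the divergence of $P_U$ from $P_0$ is at most
\[
C\int\min\{|U|^2|x|^2,\log(1+|U||x|)\}\,\Pi(\dd x)=C|U|^\alpha.
\]
Choose $r_0$ with $P_0(|\xi|<r_0)\geq\frac12$, and take $|U|=r+r_0$. Then $P_U(|\xi|>r)\geq\frac12$. The data-processing inequality gives $C|U|^\alpha\geq-\frac12\log P_0(|\xi|>r)-\log2$, which is the lower bound.
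\done

\subsection*{The local likelihood}

We call cluster $l$ \emph{heavy} if $\nu_l<2$ and \emph{light} otherwise. By (\ref{eq:rate}), $a_s(\eta)$ increases in $s$. For $s\geq2$ and bounded $\eta$,
\begin{equation}\label{eq:aprop}
a_s(\eta)^2\geq s-1,\qquad a_{2s}(\eta)\leq Ca_s(\eta),\qquad 0\leq\partial_\eta\log a_s(\eta)\leq\log s.
\end{equation}
The middle inequality follows from $\int_2^{2s}v^{2\eta-2}\dd v=2^{2\eta-1}\int_1^sv^{2\eta-2}\dd v$. We also have $T/a_{l,T}^2\to(1-2\eta_l)_+$.

\begin{lem}\label{lem:tails}
Let $\bar X_{lt}=X_{lt}/a_{l,T}$ and $0<\varepsilon\leq1$. Under Assumption \ref{as:dgp}:

(i) If $l$ is light, then $T\Pr(|\bar X_{lt}|>\varepsilon)\to0$ and $T\,\E[\bar X_{lt}\bar X_{lt}'1\{|\bar X_{lt}|\leq\varepsilon\}]\to I$.

(ii) If $l$ is heavy, then $T\Pr(\bar X_{lt}\in\cdot)\to\Pi_{n_l,\nu_l}$ in total variation on $\{|x|>\varepsilon\}$, and
\[
\limsup_TT\,\E[|\bar X_{lt}|^21\{|\bar X_{lt}|\leq\varepsilon\}]\leq C\varepsilon^{2-\nu_l}.
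\]

(iii) $\E\min\{|X_{lt}|^2/a_s(\eta_{l,T})^2,1\}\leq C/s$ for all $T$ and all integers $s\geq2$.
\end{lem}

\pf{Lemma \ref{lem:tails}}
Write $X=X_{lt}$, $d=n_l$, $a=a_{l,T}$, and $v=\nu_{l,T}$.

(ii) The density of $X/a$, multiplied by $T$, is
\[
\kappa_d(v)v^{v/2}\,Ta^{-v}\,(v/a^2+|x|^2)^{-(v+d)/2}.
\]
By (\ref{eq:rate}), $Ta^{-v}\to((2-\nu_l)/\nu_l)^{\nu_l/2}$. The display thus converges to the density of $\Pi_{d,\nu_l}$ and is at most $C|x|^{-v-d}$. Both claims follow by dominated convergence.

(i) If $\nu_l>2$, a moment of $|X|$ of order greater than two is bounded for large $T$. The claims follow from $\operatorname{var}(X)=I/(1-2\eta_{l,T})$ and $T/a^2\to1-2\eta_l$.

Now let $v\to2$. The density of $|X|$ is $C_Tr^{d-1}(v+r^2)^{-(v+d)/2}$, where $C_T\to2d$. Put $r_T=T^{1/v}$, $L=a^2/T$, and $R=a/r_T$. Changing variables in (\ref{eq:rate}) gives
\[
L=v\int_1^{r_T}r^{1-v}\dd r,\qquad R^2=Lr_T^{v-2}=v\int_{1/r_T}^1r^{1-v}\dd r.
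\]
Both tend to infinity by Fatou's lemma. Hence $T\Pr(|X|>\varepsilon a)\leq C(\varepsilon R)^{-v}\to0$. Next, for large $T$,
\[
\int_{r_T}^ar^{1-v}\dd r=LR^{-2}\int_1^Rr^{1-v}\dd r\leq L/R=o(L).
\]
It follows that $\E[|X|^21\{|X|\leq a\}]=C_T\int_1^ar^{1-v}\dd r+O(1)=dL(1+o(1))$. Spherical symmetry gives the second claim for $\varepsilon=1$, and the first claim extends it to all $\varepsilon$.

(iii) If this failed, there would be $s_j\to\infty$ and $T_j$ along which $s_j$ times the expectation diverges. We may assume that $\eta_{l,T_j}$ converges. This contradicts (i) or (ii), applied with sample size $s_j$.
\done

For $u=(\tau,U)=((\tau_k),(U_{kl})_{k\neq l})$, let $\theta_T(u)$ have the local coordinates
\[
\beta_k=\beta_{k,T}+\tau_k/\sqrt T,\qquad H_{kl}=U_{kl}/a_{l,T}.
\]
Let $\mathcal U_T$ be the set of $u$ for which the last element of each $\tau_k$ is at least $-\sqrt T\eta_{k,T}$. Put $\Lambda_T(u)=\ell_T(\theta_T(u))-\ell_T(\theta_T)$ and $\Delta_{k,T}=T^{-1/2}\sum_t\partial_\beta g_k(X_{kt};\beta_{k,T})$.

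Let $S_{kl}$, for light $l$ and $k\neq l$, be jointly Gaussian centered $n_k\times n_l$ matrices. Their entries have variance $\phi_k$, and the only other covariances that can be nonzero are $\operatorname{cov}([S_{kl}]_{ij},[S_{lk}]_{ji})=\rho_{kl}$. Take $\Delta_k$ and $W_{kl}$ as in Theorem \ref{thm:main}. Let the $\Delta_k$, the family $(S_{kl})$, and the families $(W_{kl})_{k\neq l}$ for heavy $l$ be mutually independent. Define
\begin{align*}
\Psi(U)&=\sum_{l\text{ light}}\sum_{k\neq l}\bigl[\tr(U_{kl}'S_{kl})-\tfrac12\phi_k|U_{kl}|^2\bigr]-\sum_{k<l}\rho_{kl}\tr(U_{kl}U_{lk})+\sum_{l\text{ heavy}}\sum_{k\neq l}W_{kl}(U_{kl}),\\
\Lambda(u)&=\sum_k\bigl[\tau_k'\Delta_k-\tfrac12\tau_k'\mathcal I_k\tau_k\bigr]+\Psi(U).
\end{align*}

\begin{lem}\label{lem:local}
Under Assumption \ref{as:dgp}, for each $R<\infty$ and uniformly over $u\in\mathcal U_T$ with $|u|\leq R$,
\[
\Lambda_T(u)=\sum_k\bigl[\tau_k'\Delta_{k,T}-\tfrac12\tau_k'\mathcal I_k\tau_k\bigr]+\Lambda_T(0,U)+o_p(1).
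\]
Moreover, $((\Delta_{k,T}),\Lambda_T(0,\cdot))\overset{d}{\to}((\Delta_k),\Psi)$ for uniform convergence on compact sets.
\end{lem}

\pf{Lemma \ref{lem:local}}
Let $R\geq1$ and $0<\varepsilon\leq1/(KR)$. Call a term \emph{negligible} if its supremum $r_{T,\varepsilon}$ in absolute value over the stated $u$ satisfies $\lim_{\varepsilon\to0}\limsup_T\Pr(r_{T,\varepsilon}>\delta)=0$ for all $\delta>0$. Put
\[
w_{kt}=\sum_{l\neq k}U_{kl}\bar X_{lt},\qquad \psi_{kt}=-\partial_zg_k(X_{kt};\beta_{k,T}),\qquad \beta_k=\beta_{k,T}+\tau_k/\sqrt T.
\]
By (\ref{eq:regression}),
\begin{align*}
\Lambda_T(u)={}&T\log|\det(I-H)|+\sum_{k,t}[g_k(X_{kt};\beta_k)-g_k(X_{kt};\beta_{k,T})]\\
&+\sum_{k,t}[g_k(X_{kt}-w_{kt};\beta_k)-g_k(X_{kt};\beta_k)].
\end{align*}

\emph{Step 1: The first two terms.} Since $\tr H=0$ and $|H|=O(T^{-1/2})$,
\[
T\log|\det(I-H)|=-\tfrac T2\tr H^2+o(1)=-\sum_{k<l}\rho_{kl}\tr(U_{kl}U_{lk})+o(1).
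\]
By Lemma \ref{lem:smooth}, Taylor's theorem, and Chebyshev's inequality, the second term is $\sum_k[\tau_k'\Delta_{k,T}-\frac12\tau_k'\mathcal I_k\tau_k]+o_p(1)$.

\emph{Step 2: Small regressors.} Fix $k$. Let $J_k$ be the set of $t$ with $|\bar X_{lt}|\leq\varepsilon$ for all $l\neq k$, and put $\tilde X_{lt}=\bar X_{lt}1\{t\in J_k\}$. The family $(\tilde X_{lt})_{l\neq k}$ is independent of $X_{kt}$, and its law is unchanged if any one member changes sign. By Lemma \ref{lem:tails}, $T\,\E|\tilde X_{lt}|^2\leq C$ and $\Pr(t\in J_k)\to1$.

For $t\in J_k$ we have $|w_{kt}|\leq1$, and the summand in the third term is
\[
\psi_{kt}'w_{kt}+\tfrac12w_{kt}'(\partial_z^2g_k)w_{kt}-T^{-1/2}w_{kt}'(\partial_z\partial_\beta'g_k)\tau_k+O\bigl(M_k(X_{kt})[|w_{kt}|^3+T^{-1/2}|w_{kt}|^2+T^{-1}|w_{kt}|]\bigr),
\]
with derivatives evaluated at $(X_{kt};\beta_{k,T})$. We sum these four parts over $t\in J_k$, starting with the last.

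The supremum of the summed remainder has expectation at most $C(\varepsilon+T^{-1/2})$. The third part is bilinear in $(U,\tau_k)$, and its coefficients have mean zero and variance $O(1/T)$. Both are negligible.

The second part is a quadratic form in $U$ whose coefficients have variance at most $CT\max_l\E|\tilde X_{lt}|^4\leq C\varepsilon^2$. By Lemma \ref{lem:smooth}(iv) and sign symmetry, its mean is
\[
-\tfrac12(\phi_k+o(1))\sum_{l\neq k}\tr\bigl(U_{kl}\,T\E[\tilde X_{lt}\tilde X_{lt}']\,U_{kl}'\bigr).
\]
By Lemma \ref{lem:tails}, this part equals $-\frac12\phi_k\sum_{l\text{ light},\,l\neq k}|U_{kl}|^2$ plus a negligible term.

The first part is $\sum_{l\neq k}\tr(U_{kl}'\sum_t\psi_{kt}\tilde X_{lt}')$, and its summands are centered. For heavy $l$, the inner sum has second moment at most $C\varepsilon^{2-\nu_l}+o(1)$, so it is negligible. For light $l$, compare the inner sum with
\[
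S_{kl,T}=\sum_t\psi_{kt}\bar X_{lt}'1\{|\bar X_{lt}|\leq1\}.
\]
The difference has second moment at most $CT\Pr(|\bar X_{lt}|>\varepsilon)+C\sum_{j\neq k,l}\Pr(|\bar X_{jt}|>\varepsilon)$, which tends to zero.

\emph{Step 3: Joint convergence.} Any fixed linear combination of the entries of the $\Delta_{k,T}$ and $S_{kl,T}$ is a sum of $T$ iid copies of a centered variable $y_T$. For light $l$ and any $\delta>0$,
\[
T\,\E[|\bar X_{lt}|^41\{|\bar X_{lt}|\leq1\}]\leq C\delta^2+T\Pr(|\bar X_{lt}|>\delta).
\]
Together with Lemma \ref{lem:smooth}(ii), this gives $T\,\E y_T^4\to0$.

The covariances converge to those of $((\Delta_k),(S_{kl}))$. Indeed, a summand of $S_{kl,T}$ is odd in each of $X_{kt}$ and $X_{lt}$ and involves no other cluster. So $S_{kl,T}$ is uncorrelated with all the other statistics except $S_{lk,T}$. Its own covariance matrix tends to $\phi_kI$ by Lemmas \ref{lem:smooth}(iv) and \ref{lem:tails}(i). Its covariance with $S_{lk,T}$ has the stated limit because $\E[\psi_{kt}X_{kt}'1\{|\bar X_{kt}|\leq1\}]\to I$ and $T/(a_{k,T}a_{l,T})\to\rho_{kl}$. Hence $T\,\E[e^{\mathrm iy_T}-1]\to-\sigma^2/2$, where $\sigma^2$ is the variance of the same linear combination of the limits.

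For heavy $l$, let $\mathcal P_{l,T}$ be the point process of the pairs $(\bar X_{lt},(X_{kt})_{k\neq l})$ with $|\bar X_{lt}|>\varepsilon$. Take bounded continuous functions $\vartheta_l\geq0$, and put
\[
\vartheta=\sum_{l\text{ heavy}}\vartheta_l\bigl(\bar X_{lt},(X_{kt})_{k\neq l}\bigr)1\{|\bar X_{lt}|>\varepsilon\}.
\]
Two of the indicators equal one with probability $O(T^{-2})$. So Lemma \ref{lem:tails}(ii) and independence of the clusters give
\[
T\,\E[e^{-\vartheta}-1]\to\sum_{l\text{ heavy}}\int_{|x|>\varepsilon}\E\bigl[e^{-\vartheta_l(x,(Z_k)_{k\neq l})}-1\bigr]\,\Pi_{n_l,\nu_l}(\dd x),
\]
where the $Z_k$ are independent with densities $f_{n_k,\eta_k}$. By H\"older's inequality,
\[
T\,\E\bigl|(e^{\mathrm iy_T}-1)(e^{-\vartheta}-1)\bigr|\leq(T\,\E y_T^4)^{1/4}(T\Pr(\vartheta\neq0))^{3/4}\to0.
\]
The joint Fourier--Laplace transform, $(\E e^{\mathrm iy_T-\vartheta})^T$, therefore converges to a product. This shows that $((\Delta_{k,T}),(S_{kl,T}))$ and the $\mathcal P_{l,T}$ converge jointly to independent limits. The limit of $\mathcal P_{l,T}$ is the Poisson process with intensity $\Pi_{n_l,\nu_l}$ on $\{|x|>\varepsilon\}$, with iid marks $(Z_k)_{k\neq l}$.

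\emph{Step 4: Large regressors.} Whp no light cluster has $|\bar X_{lt}|>\varepsilon$ for any $t$. For each $\delta>0$, the probability that $|\bar X_{lt}|>\varepsilon$ and $|\bar X_{jt}|>\delta$ for some $t$ and $j\neq l$ is $O(1/T)$. So whp each $t\notin J_k$ corresponds to a point of $\mathcal P_{l,T}$ for exactly one heavy $l\neq k$, and $w_{kt}=U_{kl}\bar X_{lt}+o_p(1)$ uniformly over such $t$.

By Step 3, the number of these points and their coordinates are $O_p(1)$. Since $g_k$ is continuous and $\beta_k\to\lim_T\beta_{k,T}$, the sum over $t\notin J_k$ equals
\[
\sum_{l\text{ heavy},\,l\neq k}\ \sum_{t:|\bar X_{lt}|>\varepsilon}\bigl[\log f_{n_k,\eta_k}(X_{kt}-U_{kl}\bar X_{lt})-\log f_{n_k,\eta_k}(X_{kt})\bigr]+o_p(1).
\]
As a function of $U_{kl}$ on a compact set, the inner sum is a continuous functional of $\mathcal P_{l,T}$. It converges in distribution to the part of $W_{kl}$ with $|x_i|>\varepsilon$. By Theorem \ref{thm:W}, that part converges a.s.\ to $W_{kl}$, uniformly on compact sets, as $\varepsilon\to0$.

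\emph{Conclusion.} The approximations in Steps 2 and 4 do not involve $\tau$. Subtracting the expansion at $\tau=0$ proves the first claim. For the second, $\Lambda_T(0,\cdot)$ differs by a negligible term from a process that converges for each $\varepsilon$, jointly with $(\Delta_{k,T})$, and these limits converge to $\Psi$ as $\varepsilon\to0$. These are the conditions of \citet[theorem 3.2]{Bill}.
\done

\subsection*{The limit distribution and its consequences}

\pf{Theorem \ref{thm:main}}
For $s\geq2$, let $N_s$ be the set of parameters with structure $\bm n$ whose local coordinates satisfy
\[
|\beta_k-\beta_{k,T}|\leq s^{-1/2},\qquad|H_{kl}|\leq1/a_s(\eta_{l,T})\qquad\text{for all $k$ and }l\neq k.
\]
These sets decrease in $s$. We first show that $\hat\theta$ is likely to lie in $N_s$ for an $s$ of order $T$.

\emph{Step 1: Separation.} We claim that there are $c>0$ and $s_0$ such that, for all large $T$ and all integers $s\geq s_0$,
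\begin{equation}\label{eq:sep}
h^2(p_\theta,p_T)\geq c/s\qquad\text{for }\theta\in N_s\setminus N_{2s}.
\end{equation}
If not, there are $T_j\to\infty$, $s_j\to\infty$, and $\theta_j\in N_{s_j}\setminus N_{2s_j}$ with $s_jh^2(p_{\theta_j},p_{T_j})\to0$.

Consider samples of size $s_j$ from $p_{T_j}$. They satisfy Assumption \ref{as:dgp}. At this sample size, $\theta_j$ has a local parameter $u_j$ that is bounded and, by (\ref{eq:aprop}), bounded away from zero. Along a subsequence $u_j\to u\neq0$, and by Lemma \ref{lem:local} the log-likelihood ratio converges in distribution to $\Lambda(u)$. However, the squared Hellinger distance between the two product densities is at most $s_jh^2(p_{\theta_j},p_{T_j})\to0$. So the likelihood ratio tends to one in mean, and $\Lambda(u)=0$ a.s.

This is impossible. Up to a constant, $\Lambda(u)$ is a sum of independent terms: a Gaussian variable and one term $\sum_{k\neq l}W_{kl}(U_{kl})$ for each heavy $l$. The Gaussian variable has positive variance unless $\tau=0$ and $U_{kl}=0$ for all light $l$, because each $\mathcal I_k$ is positive definite and $\phi_k\phi_l>\rho_{kl}^2$. Suppose instead that $U_{kl}\neq0$ for a heavy $l$. The points with $|x_i|>1$ then contribute an independent compound Poisson variable. Given $x_i$, its jump is the log-likelihood ratio of two different laws, so it is not a.s.\ zero. In either case $\Lambda(u)$ is nondegenerate, which proves (\ref{eq:sep}).

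\emph{Step 2: An envelope.} Enlarge $s_0$ to a power of two such that, for large $T$, all $\theta\in N_{s_0}$ have $\beta_k\in\mathcal B_k$ and $|H|\leq\frac12$. For $s\geq s_0$ and $x=(x_1',\ldots,x_K')'$, put $v_k(x)=\sum_{l\neq k}|x_l|/a_s(\eta_{l,T})$. For $\theta\in N_s$,
\[
\log\frac{p_\theta}{p_T}(x)=\log\det(I-H)+\sum_k\Bigl[g_k\Bigl(x_k-\sum_{l\neq k}H_{kl}x_l;\beta_k\Bigr)-g_k(x_k;\beta_{k,T})\Bigr].
\]
The first term is $O(1/s)$. If $v_k\leq1$, then by Lemma \ref{lem:smooth}(ii) the $k$-th bracket is at most $CM_k(x_k)(s^{-1/2}+v_k)$ in absolute value. If $v_k>1$, it is bounded \emph{above} by $CM_k(x_k)$, because $g_k$ is bounded above.

When all $v_k\leq1$, use $|\chi_\theta|\leq|\log(p_\theta/p_T)|$. Otherwise use $-\log2\leq\chi_\theta\leq\log_+(p_\theta/p_T)$. In both cases,
\[
\sup_{\theta\in N_s}|\chi_\theta(x)|\leq F_s(x)=C\sum_kM_k(x_k)\bigl(s^{-1/2}+\min\{v_k(x),1\}\bigr).
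\]
Under $P$, $v_k$ is independent of $x_k$. Lemma \ref{lem:tails}(iii) therefore gives $PF_s^2\leq C/s$ for integers $s\geq s_0$.

\emph{Step 3: Tightness.} By Theorem \ref{thm:consistent}, whp $\hat\theta\in N_{s_0}$. It then has the same penalty as $\theta_T$, so $\PT\chi_{\hat\theta}\geq0$. Let $0<\delta<1$. If $\hat\theta\in N_{s_0}\setminus N_{\delta T}$, then $\hat\theta\in N_s\setminus N_{2s}$ for a power of two $s\in[s_0,\delta T)$. By (\ref{eq:chi}) and (\ref{eq:sep}), this implies $\sup_{N_s}(\PT-P)\chi_\theta\geq c/s$.

By (\ref{eq:maximal}), Step 2, and Markov's inequality, the last event has probability at most $C\sqrt{s/T}$. Summing over $s$ gives
\[
\limsup_T\Pr(\hat\theta\notin N_{\delta T})\leq C\sqrt\delta.
\]
By (\ref{eq:aprop}), the ratios $a_T/a_{\delta T}$ are bounded for fixed $\delta$. Hence
\[
\hat u_T=\bigl((\sqrt T(\hat\beta_k-\beta_{k,T})),(a_{l,T}\hat H_{kl})\bigr)=O_p(1).
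\]

\emph{Step 4: The limit.} Let $\mathcal U$ be the set of $u$ for which the last element of each $\tau_k$ is at least $\underline\tau_k$. By Step 3 and Lemma \ref{lem:local}, every subsequence has a further subsequence along which $((\Delta_{k,T}),\Lambda_T(0,\cdot),\hat u_T)$ converges in distribution to some $((\Delta_k),\Psi,\hat u)$, with $\hat u\in\mathcal U$.

Each $u\in\mathcal U$ is the limit of points $u_T\in\mathcal U_T$, and $\theta_T(u_T)\in\Theta_T$ for large $T$. So $\Lambda_T(\hat u_T)\geq\Lambda_T(u_T)$ whp, and Lemma \ref{lem:local} gives $\Lambda(\hat u)\geq\Lambda(u)$ a.s. Applying this to a countable dense set of $u$, we find that $\hat u$ a.s.\ maximizes $\Lambda$ over $\mathcal U$.

The function $\Lambda$ is a sum of terms with separate arguments. The term in $\tau_k$ is strictly concave, which gives (i). For heavy $l$ we have $\rho_{kl}=0$, so $U_{kl}$ enters only through $W_{kl}$. Its maximizer is unique by Theorem \ref{thm:W}, which gives (iii). For light $l$ and heavy $k$, the maximizer is $U_{kl}=S_{kl}/\phi_k$.

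If $k$ and $l$ are both light, the pair $z=([U_{kl}]_{ij},[U_{lk}]_{ji})'$ enters through $z'S-\frac12z'\mathcal Jz$, where
\[
S=([S_{kl}]_{ij},[S_{lk}]_{ji})'\sim N(0,\mathcal J),\qquad \mathcal J=\begin{pmatrix}\phi_k&\rho_{kl}\\ \rho_{kl}&\phi_l\end{pmatrix}.
\]
The maximizer is $\mathcal J^{-1}S\sim N(0,\mathcal J^{-1})$, which completes (ii). The law of $\hat u$ does not depend on the subsequence, so the whole sequence converges. The independence statement follows from the construction of $\Lambda$.
\done

\pf{Corollary \ref{cor:HT}}
Let $\Xi^*$ be the matrix in (\ref{eq:back}). The normalization multiplies its $l$-th block of columns by $\Xi_{ll}^{*\prime}(\Xi_{ll}^*\Xi_{ll}^{*\prime})^{-1/2}$. So $(\hat\mu,\hat\Xi,\hat{\bm\nu})$ is a smooth function of $((\hat\beta_k),\hat H)$ near the true value.

By Theorem \ref{thm:main}, $\sqrt T\hat H_{kl}$ converges to $(1-2\eta_l)^{1/2}\xi_{kl}$ if $\nu_l>2$ and to zero otherwise. The delta method gives the Gaussian limit in (i). The matrix $\mathcal I_k$ is block diagonal between $m_k$ and the other parameters, with block $\phi_kI$ for $m_k$. This gives the limit of $\hat\mu$.

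Next, (\ref{eq:back}) gives
\[
\hat\Xi_l=\bigl[\Xi_l+\Xi(I-\hat H)^{-1}\hat He_l\bigr]\hat C_l,\qquad \hat C_l\hat C_l'=\hat\Sigma_l,\qquad\hat C_l\overset{p}{\to}I,
\]
where $\hat He_l=O_p(1/a_{l,T})$. Part (iii) is immediate. The same display gives
\[
\hat\Xi_{kl}=\Xi_{kl}\Xi_{ll}^{-1}\hat\Xi_{ll}+O_p(1/a_{l,T}),\qquad \hat\Xi_{ll}^2=\Xi_{ll}\hat\Sigma_l\Xi_{ll}+O_p(1/a_{l,T}).
\]
If $\nu_l\leq2$, the remainders are $o_p(T^{-1/2})$. Part (ii) follows because $\sqrt T\operatorname{vech}(\hat\Sigma_l-I)$ has a nonsingular limit and the square root is a diffeomorphism of the positive definite matrices.
\done

\pf{Theorem \ref{thm:cover}}
On the event $\hat{\bm n}=\bm n$,
\[
R_l(\Xi_Te_l)^2=\sum_{k\neq l}|\hat B_{kk}\hat H_{kl}\hat B_{ll}^{-1}|^2,
\]
and $\hat B_{kk}'\hat B_{kk}\overset{p}{\to}I$ for all $k$. The law of $(\xi_{kl})$ does not depend on the $\underline\tau_k$. Applying Theorem \ref{thm:main} along subsequences, we therefore find that $a_{l,T}R_l(\Xi_Te_l)\overset{d}{\to}(\sum_{k\neq l}|\xi_{kl}|^2)^{1/2}$ under Assumptions \ref{as:dgp} and \ref{as:pen} alone.

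The distribution function $F$ of this limit is continuous. For light $l$, the $\xi_{kl}$ form a nonsingular Gaussian vector. For heavy $l$, they are independent given the points and have conditional densities by Theorem \ref{thm:W}. Let $[q_-,q_+]=\{r:F(r)=p\}$.

The same convergence holds for the MLE with known structure, along any nonrandom sequence $\tilde{\bm\eta}_T\to\bm\eta$. So the distance from $a_T(\tilde\eta_{l,T})\,q_{l,T}(\bm n,\tilde{\bm\nu}_T)$ to $[q_-,q_+]$ tends to zero along every such sequence. Since $\hat{\bm\eta}\overset{p}{\to}\bm\eta$, the distance from $a_T(\hat\eta_l)\,q_{l,T}(\bm n,\hat{\bm\nu})$ to $[q_-,q_+]$ tends to zero in probability. By (\ref{eq:aprop}),
\[
\bigl|\log a_T(\hat\eta_l)-\log a_{l,T}\bigr|\leq|\hat\eta_l-\eta_{l,T}|\log T=O_p(T^{-1/2}\log T).
\]
Thus, for each $\delta>0$, whp $a_{l,T}\,q_{l,T}(\hat{\bm n},\hat{\bm\nu})\in[q_--\delta,q_++\delta]$. Every limit point of the coverage probability then lies between $F(q_--\delta)$ and $F(q_++\delta)$. Letting $\delta\to0$ shows that the coverage tends to $p$.

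Finally, if uniformity failed, compactness would give a sequence of parameters with convergent $\bm\eta_T$ along which the coverage stays away from $p$. This contradicts what we have just proved.
\done

\end{document}
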